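\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\nm}[1]{\|#1\|}
\allowdisplaybreaks

\begin{document}

\title{Model-Free Compensation of Arbitrarily Long Unknown Input and State Delays for Lipschitz Second-Order Systems with Quasi-Analytic Time Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model-free controller is constructed for second-order systems with identity input gain, unknown globally Lipschitz nonlinearities, and unknown time-varying input and state delays. The Lipschitz constant and the delays may have arbitrarily large known bounds, and the delay rates any known bound below one. If the time dependence of the nonlinearities and delays obeys known derivative bounds of quasi-analytic type, the closed loop is globally exponentially input-to-state stable with respect to disturbances and state-measurement noise. Among Denjoy--Carleman classes this condition is also necessary: in any other class, no deterministic causal controller keeps all solutions bounded once the input delay is long enough. For time-invariant plants with constant delays and exact state measurements, one controller, given no bound on the Lipschitz constant or the delays, tracks a smooth bounded reference known in advance. Its ultimate error is proportional to a known disturbance bound, and is zero if that bound is zero. The designs use large probing inputs, and their constants are obtained by compactness.
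\end{abstract}

\section{Introduction}

Long input delays in nonlinear systems are usually compensated by predicting the state with a model of the plant \cite{Krstic,BLK}. Unknown constant delays can be treated by adaptation \cite{BPK}, also with learned approximations of the predictor \cite{Bhan}, but the vector field is then still assumed known. Large unknown delays have also been compensated for linear plants \cite{Zhou} and for small nonlinear perturbations of nilpotent ones \cite{Zhang}.

Robust designs dispense with the model and restrict the delay instead. Kamalapurkar, Fischer, Obuz, and Dixon \cite{KFOD} obtain uniformly ultimately bounded tracking for uncertain second-order systems with an unknown state delay and a known, sufficiently small input delay. They conclude by asking whether knowledge of the input delay can be eliminated. The design in \cite{Obuz} replaces that knowledge by an estimate, under smallness conditions. Results on the capability of feedback suggest that some smallness is unavoidable. In discrete time \cite{XieGuo,Liu} and with sampled data \cite{XueGuo}, no controller stabilizes all unknown nonlinearities once the Lipschitz constant exceeds a finite threshold.

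This paper shows that, for the plant of \cite{KFOD} with globally Lipschitz nonlinearities and a continuously measured state, the answer depends on how the plant varies with time.
\begin{itemize}
\item Suppose the time dependence is quasi-analytic with known bounds, for example constant, band-limited, or analytic and bounded in a strip. Then the plant can be globally stabilized without a model and without knowing either delay. The delays may have any known bound, and their rates any known bound below one (Theorem \ref{thm:iss}).
\item In every Denjoy--Carleman class that is not quasi-analytic, a long enough input delay defeats every deterministic causal controller, even if that delay is known and constant (Theorem \ref{thm:no}).
\item For time-invariant plants with constant delays and exact measurements, no prior bound on the nonlinearities or delays is needed. In the absence of disturbances, tracking of a smooth bounded reference known in advance is global and asymptotic (Theorem \ref{thm:track}).
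\end{itemize}
No earlier result known to the author globally stabilizes this nonparametric class under an input delay of arbitrary length, even a known one.

The idea is to send the state on very short excursions through the whole region that it could occupy later. These are commanded in open loop, so the input delay does not hinder them. Two difficulties are specific to the plant of \cite{KFOD}. First, a fast change of position requires a large velocity, and the unknown velocity-dependent force then leaves a kick that does not shrink with the duration of the excursion. Second, the unknown state delay produces echoes that overlap other excursions. The first is resolved by probing in velocity before probing in position. The second is resolved by giving each excursion its own time scale.

Several ingredients are borrowed. Excursions that return to their starting point are in the spirit of Coron's return method \cite{Coron}. Nonsmooth inputs are used to identify delays in \cite{Orlov}, and waiting intervals are used in act-and-wait control \cite{Insperger,Zhang}. Control with a model consistent with the data is studied in \cite{Ho}, and enumeration of model classes goes back to \cite{Martensson}.

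\section{Dynamic System}

As in \cite{KFOD}, the plant is
\begin{equation}
\ddot x=f(z,t)+g\big(z(t-\tau_s),t\big)+d+u(t-\tau_i),\label{eq:plant}
\end{equation}
where $x,u\in\R^n$, $z\triangleq(x,\dot x)$, $d$ is a bounded measurable disturbance, and $\tau_s(t),\tau_i(t)$ are the state and input delays. The controller measures $\tilde z\triangleq z+\nu$, where the noise $\nu$ is bounded and continuous. The initial data at $t_0$ are a continuous history of $z$ and a bounded Borel history of $u$. Norms are Euclidean.

A \emph{model} is a tuple $\pi=(f,g,\tau_s,\tau_i)$. Write $\theta_s(t)\triangleq t-\tau_s(t)$ and $\theta_i(t)\triangleq t-\tau_i(t)$, and for a path $\zeta$ in $\R^{2n}$ let
\[
\F_\pi[\zeta](t)\triangleq f(\zeta(t),t)+g(\zeta(\theta_s(t)),t).
\]
Hats mark the components of a second model $\hat\pi$. Fix $L,H>0$, $\varphi\in[0,1)$, and a positive log-convex sequence $M=(M_m)_{m\ge0}$ with $M_0=1$.

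\begin{assumption}\label{as:fg}
The functions $f,g:\R^{2n}\times\R\to\R^n$ vanish at $z=0$ and are smooth in $t$.\footnote{Bounded values $f(0,t)$ and $g(0,t)$ can be moved into $d$. A constant set point can be moved to the origin in the same way.} For all $m\ge0$, $a,b\in\R^{2n}$, and $t\in\R$,
\[
\nm{\partial_t^mf(a,t)-\partial_t^mf(b,t)}\le LM_m\nm{a-b},
\]
and the same holds for $g$.
\end{assumption}

\begin{assumption}\label{as:tau}
Each delay is a smooth function $\tau:\R\to[0,H]$ with $|\dot\tau|\le\varphi$ and $|\tau^{(m)}|\le HM_m$ for all $m\geq1$.
\end{assumption}

Let $\Pi$ be the set of models satisfying both assumptions. It is invariant under time shifts and under the scaling of $f$ and $g$ given by $f\mapsto\rho^{-1}f(\rho\,\cdot,\cdot)$, $\rho>0$. By the Arzel\`a--Ascoli theorem it is compact for locally uniform convergence, and the delays then converge together with their derivatives. For $\pi\in\Pi$, the maps $\theta_s,\theta_i$ are increasing bijections of $\R$ with slopes in $[1-\varphi,1+\varphi]$.

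A model is \emph{$\mu$-close to $\Pi$} if the following two conditions hold. First, $f,g$ are continuous, $L$-Lipschitz in $z$, and zero at $z=0$, and the delays are continuous with values in $[0,H]$. Second, on each time interval of length $14H$ some $(f',g',\tau_s',\tau_i')\in\Pi$ satisfies
\begin{align*}
\nm{f-f'}+\nm{g-g'}&\le\mu\nm z,\\
|\tau_s-\tau_s'|+|\tau_i-\tau_i'|&\le\mu .
\end{align*}
Frozen models belong to $\Pi$, so this covers plants and delays that vary sufficiently slowly, with no higher smoothness.

The sequence $M$ is \emph{quasi-analytic} if $\sum_mM_m/M_{m+1}=\infty$. The sequences $\Omega^m$ and $\Omega^mm!$, $\Omega>0$, are quasi-analytic, while $(m!)^s$ with $s>1$ is not. Let $M$ be quasi-analytic. The Denjoy--Carleman theorem \cite[Thm.~19.11]{Rudin} states that a smooth function on $\R$ with $\nm{\psi^{(m)}}\le cM_m$ for all $m\geq0$ is zero if all its derivatives, including the zeroth, vanish at one point. Two consequences are used below.
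\begin{itemize}
\item[(Q1)] Such a function is zero if it has infinitely many zeros in a bounded interval.
\item[(Q2)] For each $\eta>0$ there is $\eta'>0$ with the following property. If $\nm{\psi^{(m)}}\le M_m$ for all $m\ge0$, and $\nm\psi\le\eta'$ on a subinterval of $[0,14H]$ of length $H/2$, then $\nm\psi\le\eta$ on $[0,14H]$.
\end{itemize}
Property (Q1) follows from Rolle's theorem, applied to each component. If (Q2) failed, the Arzel\`a--Ascoli theorem would give a limit function contradicting (Q1).

For the tracking result, the following replaces Assumptions \ref{as:fg} and \ref{as:tau}.

\begin{assumption}\label{as:ti}
The functions $f,g$ are independent of $t$ and globally Lipschitz, the delays are constant, $\nu=0$, and $\nm d\le D$ for a known $D\ge0$. The reference $x_d\in C^2$ is known in advance. With $z_d\triangleq(x_d,\dot x_d)$, both $\nm{z_d}$ and $\nm{\ddot x_d}$ are bounded by a known constant $X$.
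\end{assumption}

\section{Control Objective}

The first objective is to regulate $z$ for every plant in or close to $\Pi$. The second is to make $z$ follow $z_d$ under Assumption \ref{as:ti}. The size of the state and input histories is measured by
\[
\mathcal S_H(t)\triangleq\sup_{[t-H,t]}\nm z+\sup_{[t-H,t)}\nm u .
\]

\emph{Spike trains.} Let $W=(s_0,s_0+H)$, let $A\subset\R^{2n}$ be compact, and let $k\ge3$ be an integer. Choose a $1/k$-net $(s_j,a_j)$, $j=1,\dots,J$, of $W\times A$ with distinct $s_j\in W$. Write $a_j=(a_j',a_j'')\in\R^n\times\R^n$. Choose a smooth $\chi:\R\to[0,1]$ that is supported in $[0,1]$, equals one on $[1/k,1-1/k]$, and has total variation two. Define
\[
p_j(t)\triangleq\chi\Big(\frac{t-s_j}{\varepsilon_j}\Big)\big(a_j'+(t-s_j)a_j''\big),\quad P_j\triangleq(p_j,\dot p_j).
\]
Where $\chi=1$, the spike $P_j$ equals $a_j+O(\varepsilon_j)$.

Given $\sigma\in(0,1]$, choose the widths one after another so small that the intervals $[s_j,s_j+\varepsilon_j]$ are disjoint subsets of $W$, that $\sum_j\varepsilon_j\le\sigma$, and that
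\begin{equation}
\varepsilon_j\Big(1+\sum_{l<j}\nm{P_l}_{C^1}\Big)\le\frac1k,\qquad\sum_{l>j}\varepsilon_l\le\frac{\varepsilon_j}k.\label{eq:scales}
\end{equation}
The sum $P=(p,\dot p)\triangleq\sum_jP_j$ is called a \emph{$(k,\sigma)$-train for $(W,A)$}. With $\alpha\triangleq\max_A\nm a$,
\begin{gather}
\int\nm p\le2\alpha\sigma,\qquad\int\nm{\dot p}\le5\alpha J,\label{eq:path}\\
\int\nm P\le4\alpha\sigma\quad\text{if }A\subset\{0\}\times\R^n.\label{eq:vel}
\end{gather}
The number $J$ is fixed before $\sigma$.

\emph{One episode.} An episode occupies $[0,14H]$ and is preceded by $u=0$ on $[-2H,0)$. Its parameters are a tolerance $\mu>0$ and trains $P^{(1)},P^{(2)}$ in the windows $W_1\triangleq(4H,5H)$ and $W_2\triangleq(7H,8H)$.

Let $\tilde z''$ be the velocity part of $\tilde z$. At the times $T=3H,6H,9H$, the controller selects models $\hat\pi_1,\hat\pi_2,\hat\pi_3\in\Pi$, respectively, that minimize to within $\mu$ the equation error
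\[
\mathcal E_T(\hat\pi)\triangleq\max_{0\le t\le T}\Big\|\tilde z''(t)-\tilde z''(0)-\int_0^t\big(\F_{\hat\pi}[\tilde z]+u\circ\hat\theta_i\big)\Big\|.
\]
To \emph{issue} a signal $v$ at time $T$ means to set $u=v\circ\hat\theta_i^{-1}$ on $[T,T+3H)$, using the model just selected. Each issued signal vanishes outside $[T+H,T+3H)$, so all of it is transmitted.
\begin{enumerate}
\item On $[0,3H)$, apply $u=u_0$. For a fixed unit vector $\mathbf e$, $u_0\triangleq2^{-m}\mathbf e$ on $[2^{-m-1}H,2^{-m}H)$, $m=0,1,\dots$, and $u_0\triangleq0$ elsewhere.
\item At $3H$, issue $v_1\triangleq\ddot p^{(1)}$.
\item At $6H$, issue $v_2\triangleq\ddot p^{(2)}-\F_{\hat\pi_2}[(0,\dot p^{(2)})]$.
\item At $9H$, plan a continuous path $\zeta$. It equals $\tilde z$ on $[8H,9H]$ and solves the unforced model $\hat\pi_3$ on $[9H,10H]$. On $[10H,11H]$ it is $(q,\dot q)$, where $q$ is the cubic that ends at rest at the origin. Afterwards $q=0$ and $\zeta=0$. Issue $v_3\triangleq\ddot q-\F_{\hat\pi_3}[\zeta]$ on $[10H,12H)$, with $v_3\triangleq0$ elsewhere.
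\item On $[12H,14H)$, apply $u=0$.
\end{enumerate}
By Gronwall's inequality there is $\kappa=\kappa(L,H)\ge1$ such that
\begin{equation}
\nm\zeta\le\kappa\max_{[8H,9H]}\nm{\tilde z}.\label{eq:kappa}
\end{equation}

\emph{The regulator.} Apply $u=0$ on $[t_0,t_0+2H)$. At each time $T_j\triangleq t_0+2H+14Hj$, $j\geq0$, compute
\[
\rho_j\triangleq\max_{[T_j-2H,T_j]}\nm{\tilde z}.
\]
Run an episode with time origin $T_j$ on the measurement $\tilde z/\rho_j$, and multiply its input by $\rho_j$. If $\rho_j=0$, apply $u=0$ for that episode.

\emph{The tracking controller.} For an integer $N\ge1$, let $\Sigma_N$ be the compact set of time-invariant models whose Lipschitz constants, delays, and values $\nm{f(0)},\nm{g(0)}$ are at most $N$. Let $K_N(t)$ consist of those $\hat\pi\in\Sigma_N$ for which
\[
\Big\|\dot x(t'')-\dot x(t')-\int_{t'}^{t''}\big(\F_{\hat\pi}[z]+u\circ\hat\theta_i\big)\Big\|\le D(t''-t')
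\]
whenever $t_0+N\le t'\le t''\le t$. These sets are closed and decrease with $t$. Every nonempty compact metric space is a continuous image of the Cantor set \cite[Thm.~4.18]{Kechris}, so fix such a map $\Gamma_N$ onto $\Sigma_N$.

A \emph{tracking episode} starting at $t$ lasts $2N+1$ time units. It uses the model $\hat\pi=\Gamma_N(\min\Gamma_N^{-1}(K_N(t)))$ to plan a continuous path $\zeta=(q,\dot q)$. This path equals $z$ up to time $t$. On $[t,t+\hat\tau_i]$ it solves the model driven by the inputs already sent. Afterwards $q-x_d$ is the cubic that reaches rest at zero in one time unit, and it then remains zero. The input is
\begin{equation}
u(s)\triangleq\big(\ddot q-\F_{\hat\pi}[\zeta]\big)(s+\hat\tau_i),\quad t\le s<t+2N+1.\label{eq:track}
\end{equation}

The controller starts at level $N=1$ and enters each level by applying $u=0$ for $N$ time units. After this wait, and after each later episode, it takes the first applicable action.
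\begin{enumerate}
\item[(a)] If $K_N(t)$ is empty, enter level $N+1$.
\item[(b)] If $\mathcal S_N(t)\le B_N$, run a tracking episode. The threshold $B_N$ is given in \eqref{eq:B}.
\item[(c)] Otherwise, run one episode of the regulator designed for $L=H=N$, $\varphi=0$, and $M_m=1$.
\end{enumerate}
Consecutive episodes of type (c) form a \emph{recovery}. Each recovery begins with the regulator's initial wait.

\section{Stability Analysis}

\begin{thm}\label{thm:iss}
Let $M$ be quasi-analytic, and let $L,H>0$ and $\varphi\in[0,1)$ be arbitrary. There are trains $P^{(1)},P^{(2)}$ and constants $\mu,C>0$, depending only on $(n,L,H,\varphi,M)$, with the following property. For every plant that is $\mu$-close to $\Pi$, in particular every plant in $\Pi$, and for all initial data and $t\geq t_0$, the regulator ensures
\begin{multline}
\nm{z(t)}+\nm{u(t)}\le C\,2^{-(t-t_0)/(14H)}\mathcal S_H(t_0)\\
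+C\big(\sup\nm d+\sup\nm\nu\big).\label{eq:iss}
\end{multline}
\end{thm}

The proof uses three lemmas, in which $M$ is quasi-analytic. For $\pi,\hat\pi\in\Pi$, let $\Theta$ be the set of distinct maps among the identity, $\theta_s$, and $\hat\theta_s$. Grouping $f,-\hat f,g,-\hat g$ according to the map at which they read the state gives
\begin{equation}
\F_\pi[\zeta](t)-\F_{\hat\pi}[\zeta](t)=\sum_{\theta\in\Theta}\Delta_\theta\big(\zeta(\theta(t)),t\big).\label{eq:Delta}
\end{equation}
Each $\Delta_\theta$ satisfies Assumption \ref{as:fg} with $4L$ in place of $L$.

\begin{lem}\label{lem:id}
Let $P^k$ be $(k,\sigma_k)$-trains for $(W,A)$, with $k\to\infty$ along some sequence. Let $\pi_k\to\pi$ and $\hat\pi_k\to\hat\pi$ in $\Pi$, and let continuous paths $y_k$ converge uniformly to $y$ on $[s_0-H,s_0+2H]$. Suppose that
\[
\F_{\pi_k}[y_k+P^k]=\F_{\hat\pi_k}[y_k+P^k]\quad\text{on }[s_0,s_0+2H].
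\]
Then, for all $\theta\in\Theta$, $a\in A$, and $t\in\theta^{-1}(W)$,
\begin{equation}
\Delta_\theta\big(y(\theta(t))+a,t\big)=\Delta_\theta\big(y(\theta(t)),t\big).\label{eq:id}
\end{equation}
\end{lem}

\begin{IEEEproof}
Fix $\theta$, $a$, and $t_*\in\theta^{-1}(W)\subset(s_0,s_0+2H)$, and put $s=\theta(t_*)$. By (Q1), distinct maps in $\Theta$ agree only at isolated points. By continuity it therefore suffices to treat the case where they take distinct values at $t_*$.

Choose a spike of $P^k$, with index $j=j(k)$ and width $\varepsilon=\varepsilon_j$, such that $(s_j,a_j)\to(s,a)$. Write $P^k=P^<+P_j+P^>$, where $P^<$ and $P^>$ collect the spikes of smaller and larger index. The hypothesis reads
\begin{equation}
\sum_{m=0}^2h^m_k\big((y_k+P^k)(\theta_k^m(t)),t\big)=0,\label{eq:three}
\end{equation}
where $(h_k^0,h_k^1,h_k^2)=(f_k-\hat f_k,g_k,-\hat g_k)$ and $(\theta^0_k,\theta^1_k,\theta^2_k)=(\mathrm{id},\theta_{s,k},\hat\theta_{s,k})$. Let $h^m=\lim h_k^m$, and let $\mathcal M$ be the set of $m$ with $\theta^m_k\to\theta$. Then $\Delta_\theta=\sum_{m\in\mathcal M}h^m$.

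For $m\in\mathcal M$, term $m$ starts to read the chosen spike at time $t^m_k=(\theta_k^m)^{-1}(s_j)$, and $t_k^m\to t_*$. Pass to a subsequence on which all ratios $(t_k^m-t_k^{m'})/\varepsilon$ converge in $[-\infty,\infty]$. Having a finite limit is an equivalence relation on $\mathcal M$. Fix a class $\mathcal C$ and $m_0\in\mathcal C$. For $m\in\mathcal C$, put
\[
r_m=\lim\frac{t_k^m-t_k^{m_0}}\varepsilon,\qquad I_m=\Big[r_m,\,r_m+\frac1{\dot\theta(t_*)}\Big].
\]
Consider \eqref{eq:three} at $t=t_k^{m_0}+\varepsilon r$, where $r$ ranges over a fixed compact interval containing all $I_m$ in its interior.

The inequalities \eqref{eq:scales} have three consequences.
\begin{itemize}
\item The set of $r$ at which some term reads a nonzero value of $P^>$ has measure at most $3/(k(1-\varphi))$. This set is discarded.
\item The path $y_k+P^<$ has oscillation $o(1)$ on intervals of length $O(\varepsilon)$.
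\item Since $\varepsilon\sup\nm{y_k+P^<}\to0$ and $\nm{\partial_th_k^m(b,t)}\le2LM_1\nm b$, the explicit time dependence changes $h_k^m$ along this path by $o(1)$.
\end{itemize}

If $m\notin\mathcal C$, term $m$ does not read $P_j$ for large $k$. For $m\notin\mathcal M$ this holds because its limit map differs from $s$ at $t_*$. For $m\in\mathcal M\setminus\mathcal C$ it holds because $|t-t_k^m|/\varepsilon\to\infty$. Such a term therefore equals a constant, depending on $k$, plus $o(1)$.

If $m\in\mathcal C$, then $(\theta_k^m(t)-s_j)/\varepsilon\to\dot\theta(t_*)(r-r_m)$. Since $P^<(s_j)=0$, the contribution of $P^<$ is $o(1)$. Term $m$ thus converges in measure to $h^m(y(s)+a1_{I_m}(r),t_*)$.

Put $J_m=h^m(y(s)+a,t_*)-h^m(y(s),t_*)$. It follows that there are constants $c_k$ with
\[
c_k+\sum_{m\in\mathcal C}J_m1_{I_m}\to0\quad\text{in measure}.
\]
Taking $r$ outside all $I_m$ shows that $c_k\to0$, so the sum vanishes almost everywhere. The intervals $I_m$ have equal length, so integration gives $\sum_{m\in\mathcal C}J_m=0$. Summing over the classes proves \eqref{eq:id}.
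\end{IEEEproof}

Call an episode \emph{nominal} if the plant is some $\pi\in\Pi$, $d=\nu=0$, $\nm z\le2$ on $[-H,0]$, and all three selected models have zero equation error.

\begin{lem}\label{lem:nom}
The trains can be chosen so that $\nm z\le1/8$ on $[12H,14H]$ in every nominal episode.
\end{lem}

\begin{IEEEproof}
\emph{Step 1: the input delay.} For each selected model, $\mathcal E_{3H}=0$ gives
\[
u_0\circ\theta_i-u_0\circ\hat\theta_i=\F_{\hat\pi}[z]-\F_\pi[z]\quad\text{a.e. on }[0,3H].
\]
The right side is continuous. The function $u_0$ is discontinuous exactly at the points $2^{-m}H$, and its jumps are pairwise distinct. Hence $\theta_i$ and $\hat\theta_i$ reach each of these points at the same time. By (Q1), $\hat\tau_i=\tau_i$ on $\R$.

The plant therefore receives exactly $u_0\circ\theta_i+v_1+v_2+v_3$. Moreover, the model selected at time $T$ satisfies
\begin{equation}
\F_{\hat\pi}[z]=\F_\pi[z]\quad\text{on }[0,T].\label{eq:fit}
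\end{equation}

\emph{Step 2: the motion between spikes.} Put $y=z-P^{(1)}-P^{(2)}$, and write $y=(\xi,\dot\xi)$ for $t\geq0$. Define
\begin{align*}
E&=\F_\pi[(0,\dot p^{(2)})]-\F_{\hat\pi_2}[(0,\dot p^{(2)})],\\
b&=\nm{P^{(1)}}+\nm{p^{(2)}},\qquad\beta=L(b+b\circ\theta_s)+\nm E .
\end{align*}
On $[0,9H]$,
\[
\ddot\xi=\F_\pi[z]-\F_\pi[(0,\dot p^{(2)})]+E+u_0\circ\theta_i,
\]
and consequently
\begin{equation}
\nm{\ddot\xi(t)}\le2L\max_{[-H,t]}\nm y+1+\beta(t).\label{eq:bg}
\end{equation}
If $T\le9H$ and $\int_0^T\beta\le1$, Gronwall's inequality gives
\[
\nm y\le R_0\triangleq(3+9H)e^{9H(1+2L)}\quad\text{on }[-H,T].
\]
Consider any sequence of nominal episodes with $\int_0^T\beta\to0$. By \eqref{eq:bg}, its paths $y$ are uniformly Lipschitz on $[0,T]$ up to a uniformly vanishing term. They therefore have a uniformly convergent subsequence. Put $R=\kappa R_0$. Neither $R_0$ nor $R$ depends on the trains.

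\emph{Step 3: cancelling the velocity-dependent force.} Fix $k$. Let $A_2$ be the closed ball of radius $\alpha=R+R_0$ in $\R^{2n}$, and choose a $1/k$-net of $W_2\times A_2$ with $J$ points. Put $\eta=1/(5\alpha Jk)$, take $\eta'$ from (Q2), and let $V_0=2R_0/\eta'$. Choose $\sigma\le1/k$ with $V_0\sigma\le1/k$, and let $P^{(2)}$ be a $(k,\sigma)$-train on this net.

Next put $V=\max\nm{\dot p^{(2)}}$ and $A_1=\{(0,v):\nm v\le V\}$, and let $P^{(1)}$ be an $(l,1/l)$-train for $(W_1,A_1)$. The claim is that, for all large $l$, every nominal episode satisfies
\begin{equation}
\int\nm E\le\frac{25L}{(1-\varphi)k}.\label{eq:E}
\end{equation}

Suppose that \eqref{eq:E} fails along a sequence $l\to\infty$. Both $E$ and $p^{(2)}$ vanish before $7H$, so \eqref{eq:vel} gives $\int_0^{6H}\beta\to0$. Pass to a subsequence on which the plants converge to $\pi$, the models $\hat\pi_2$ converge to $\hat\pi$, and the paths $y$ converge on $[0,6H]$.

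By \eqref{eq:fit}, Lemma \ref{lem:id} applies in $W_1$. Since $\nm y\le R_0$ and $\Delta_\theta$ is $4L$-Lipschitz, \eqref{eq:id} yields
\[
\nm{\Delta_\theta((0,v),t)}\le8LR_0\qquad(\nm v\le V,\ t\in\theta^{-1}(W_1)).
\]
The interval $\theta^{-1}(W_1)$ is longer than $H/2$. For $V_0\le\nm v\le V$, apply (Q2) to $\Delta_\theta((0,v),\cdot)/(4L\nm v)$. For $\nm v\le V_0$, use the Lipschitz bound. In both cases,
\[
\nm{\Delta_\theta((0,v),t)}\le4L(\eta\nm v+V_0)\quad\text{on }[0,14H].
\]
Also, $\Delta_\theta(0,t)=0$, and the support of $\dot p^{(2)}$ has measure at most $\sigma$. The train $P^{(2)}$ is fixed, so $E$ converges uniformly. By \eqref{eq:Delta} and \eqref{eq:path},
\[
\lim\int\nm E\le\frac{12L}{1-\varphi}\big(5\alpha J\eta+V_0\sigma\big)\le\frac{24L}{(1-\varphi)k}.
\]
This contradiction proves the claim.

Fix $l=l(k)$ so that \eqref{eq:E} holds and $4V/l\le1/k$. By \eqref{eq:path} and \eqref{eq:vel}, $\int_0^{9H}\beta=O(1/k)$, uniformly over nominal episodes.

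\emph{Step 4: prediction.} Suppose that, for every large $k$, some nominal episode with these trains violates the conclusion. Pass to a subsequence on which the plants $\pi_k$ converge to $\pi$, the models $\hat\pi_{3,k}$ converge to $\hat\pi$, and the paths $y_k$ converge on $[0,9H]$.

On $[6H,9H]$ the state is $y_k+P^{(2)}$, so Lemma \ref{lem:id} applies in $W_2$. By \eqref{eq:id} and the choice of $A_2$, the function $\Delta_\theta(\cdot,t)$ is constant on the ball of radius $R$ for each $t\in\theta^{-1}(W_2)$. This constant is $\Delta_\theta(0,t)=0$. By (Q1), $\Delta_\theta$ vanishes on that ball at all times. Thus $\F_\pi$ and $\F_{\hat\pi}$ agree on every path bounded by $R$.

The planned paths $\zeta_k$ equal $y_k$ on $[8H,9H]$, so they are bounded by $R$ by \eqref{eq:kappa}. They are uniformly Lipschitz after $9H$, so a further subsequence converges uniformly. Hence
\[
\F_{\pi_k}[\zeta_k]-\F_{\hat\pi_{3,k}}[\zeta_k]\to0\quad\text{uniformly on }[9H,14H].
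\]
On this interval $z_k$ solves the plant and $\zeta_k$ solves the model, with the same history and the same received input $v_3$. Gronwall's inequality gives $z_k-\zeta_k\to0$ uniformly. Since $\zeta_k=0$ after $11H$, this is a contradiction.
\end{IEEEproof}

From now on the trains are fixed as in Lemma \ref{lem:nom}.

\begin{lem}\label{lem:rob}
There is $\mu\in(0,1/4]$ with the following property. Suppose that the plant is $\mu$-close to $\Pi$, that \eqref{eq:plant} holds from time $-2H$ with $\nm d,\nm\nu\le\mu$, and that $\nm z\le2$ on $[-2H,0]$. Then an episode with tolerance $\mu$ gives $\nm z\le1/4$ on $[12H,14H]$.
\end{lem}

\begin{IEEEproof}
Otherwise there are violating episodes with $\mu_m\to0$. The plant receives no input on $[-H,0)$, so the states are uniformly Lipschitz there. The inputs are uniformly bounded before $9H$, because the trains are fixed. The states are therefore bounded up to $9H$, and \eqref{eq:kappa} bounds the remaining input. Thus the states are uniformly bounded and Lipschitz on $[-H,14H]$.

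Let $\pi'_m\in\Pi$ approximate the $m$th plant on $[0,14H]$. Pass to a subsequence on which the states, the models $\pi_m'$, and the three selected models all converge. The measurements and the planned paths then converge uniformly.

Let $u$ be the input constructed from the limit models and the limit state. The signals $v_1,v_2$ are continuous, $v_3$ can jump only at $10H$ and $11H$, and $u_0$ has countably many jumps. Hence $u_m(s_m)\to u(s)$ whenever $s_m\to s$ and $s$ lies outside a countable set. The limit maps $\theta_i$ and $\hat\theta_i$ are injective. Dominated convergence therefore permits passage to the limit in the integrated plant equation and in each $\mathcal E_T$.

The limit state solves the plant $\lim\pi'_m$ with $d=0$. The equation error of $\pi_m'$ tends to zero, and hence so does that of each selected model. The limit is thus a nominal episode with $\nm z\ge1/4$ somewhere in $[12H,14H]$, contrary to Lemma \ref{lem:nom}.
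\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:iss}]
Put $\omega=\sup\nm d+\sup\nm\nu$. In episode $j$, the input is bounded by a constant times $\rho_j$ until $T_j+9H$. Applying Gronwall's inequality, then \eqref{eq:kappa}, and then Gronwall's inequality again gives
\begin{equation}
\nm z+\nm u\le C_1(\rho_j+\omega)\quad\text{throughout episode }j.\label{eq:crude}
\end{equation}
If $\rho_j>0$ and $\omega\le\mu\rho_j$, Lemma \ref{lem:rob} applies to the shifted and scaled plant. It gives $\rho_{j+1}\le(1/4+\mu)\rho_j\le\rho_j/2$. Otherwise $\rho_j\le\omega/\mu$, and \eqref{eq:crude} gives $\rho_{j+1}\le C_2\omega$. By induction,
\[
\rho_j\le2^{-j}\rho_0+C_2\omega .
\]
During the initial wait, $\nm z$ and $\rho_0$ are at most $C_3(\mathcal S_H(t_0)+\omega)$. Together with \eqref{eq:crude}, this proves \eqref{eq:iss}.
\end{IEEEproof}

For the converse, a \emph{causal controller} is any deterministic rule that produces a locally integrable input, with $u(t)$ determined by the state up to time $t$.

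\begin{thm}\label{thm:no}
Suppose that $S\triangleq2\sum_mM_m/M_{m+1}<\infty$ and $LH(H-2S)>16$. Let $d=\nu=0$, and let the initial input be zero. For every causal controller and every $z(t_0)$ outside a fixed hyperplane, some plant in $\Pi$ of the form
\[
\ddot x=a(t)x+u(t-H),\qquad a(t)\in\R,
\]
has an unbounded solution. Consequently, for fixed $L$, $\varphi$, and $M$, the class $\Pi$ can be stabilized for every $H$ if and only if $M$ is quasi-analytic.
\end{thm}

\begin{IEEEproof}
Take $t_0=0$ and $\ell=H/2$, so that $\ell>S$. Let $\gamma_m$ be the uniform probability density on $[0,2M_m/M_{m+1}]$. Following \cite[Thm.~1.3.5]{Hormander}, define
\[
c=L1_{[0,\ell-S]}*\gamma_0*\gamma_1*\cdots .
\]
The distributional derivative of $\gamma_m$ has total mass $M_{m+1}/M_m$. Hence $c$ is smooth and $|c^{(m)}|\le LM_m$. It is also nonnegative, supported in $[0,\ell]$, and symmetric about $\ell/2$, with integral $L(\ell-S)$. For any bits $b_j\in\{0,1\}$, the coefficient $a(t)=\sum_{j\ge0}b_jc(t-j\ell)$ therefore gives a plant in $\Pi$.

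Let $\Phi_b$ be the transition matrix of the scalar equation $\ddot x=bc(t)x$ over $[0,\ell]$. By the Picard series, $\Phi_1-\Phi_0$ has nonnegative entries, and its upper left entry is at least
\[
\int_0^\ell(\ell-t)c(t)\,dt=\frac{LH(H-2S)}8>2.
\]
By the Perron--Frobenius theorem, it has a real eigenvalue $\Lambda>2$ with a left eigenvector $w$.

Let $Z_j=(x_1,\dot x_1)(j\ell)$, where $x_1$ is the first coordinate of $x$. Then
\[
Z_{j+1}=\Phi_{b_j}Z_j+U_j(b_j),
\]
where $U_j(b)$ is the forced response on $[j\ell,(j+1)\ell]$ when $b_j=b$. The input received on this interval was sent by time $(j-1)\ell$. Thus the pair $(U_j(0),U_j(1))$ depends only on $b_0,\dots,b_{j-2}$.

Define
\[
\delta_j=(\Phi_1-\Phi_0)Z_j+U_j(1)-U_j(0).
\]
This is the difference between the two possible values of $Z_{j+1}$, and it depends only on $b_0,\dots,b_{j-1}$. Since the pair $(U_{j+1}(0),U_{j+1}(1))$ does not depend on $b_j$,
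\[
\delta_{j+1}\big|_{b_j=1}-\delta_{j+1}\big|_{b_j=0}=(\Phi_1-\Phi_0)\delta_j .
\]
One choice of $b_j$ therefore gives $|w^T\delta_{j+1}|\ge(\Lambda/2)|w^T\delta_j|$. Make this choice for every $j$. Outside the hyperplane $w^TZ_0=0$, the initial value $w^T\delta_0=\Lambda w^TZ_0$ is nonzero, so $\nm{\delta_j}$ grows exponentially.

Up to sign, $\delta_j$ is the final state of the solution, starting from rest, of
\[
\ddot\xi=c(t-j\ell)\big((1-b_j)\xi+(1-2b_j)x_1\big)
\]
on $[j\ell,(j+1)\ell]$. Thus $\nm{\delta_j}$ is at most a fixed constant times the maximum of $|x_1|$ on that interval, and $x$ is unbounded. The last assertion follows by combining this with Theorem \ref{thm:iss}.
\end{IEEEproof}

To complete the tracking controller, let $C^{(N)}$ be the constant in \eqref{eq:iss} for the regulator at level $N$. Put $G_N\triangleq(3N+1)e^{(2N+1)(3N+1)}$ and
\begin{equation}
B_N\triangleq2C^{(N)}(D+2N)+G_ND+(2N+2)(X+1).\label{eq:B}
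\end{equation}

\begin{thm}\label{thm:track}
The tracking controller depends only on $n$, $D$, $X$, and $x_d$. For every plant satisfying Assumption \ref{as:ti} and all initial data, $z$ and $u$ are bounded. If the plant belongs to $\Sigma_{N_0}$, then
\[
\limsup_{t\to\infty}\nm{z(t)-z_d(t)}\le c_0G_{N_0}D,
\]
where $c_0$ is an absolute constant. In particular, if $D=0$, then $x-x_d\to0$ and $\dot x-\dot x_d\to0$ for all globally Lipschitz $f,g$ and all constant delays.
\end{thm}

\begin{IEEEproof}
Each episode lasts at least one time unit and applies a bounded input, so the solution exists for all time. The true plant always belongs to $K_{N_0}(t)$. The level therefore settles at some $N\le N_0$.

At this level the nested compact sets $K_N(t)$ have a common element. Any such element reproduces the trajectory after $t_0+N$, with some measurable disturbance bounded by $D$. Moving its values $f(0),g(0)$ into the disturbance, Theorem \ref{thm:iss} applies to each recovery with disturbance bound $D+2N$. Since $B_N>2C^{(N)}(D+2N)$, each recovery ends.

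There are thus infinitely many tracking episodes at level $N$. Denote their starting times by $t_j$, their models by $\hat\pi_j$, and their planned paths by $\zeta_j=(q_j,\dot q_j)$. The points $\min\Gamma_N^{-1}(K_N(t_j))$ are nondecreasing. Hence $\hat\pi_j$ converges to some $\pi_\infty\in\bigcap_tK_N(t)$. From now on, regard $\pi_\infty$ as the plant, with disturbance $d_\infty$ bounded by $D$. Write $h_j\to h_\infty$ for the input delays of these models.

Each tracking episode starts with $\mathcal S_N\le B_N$, so $z$ and $u$ are uniformly bounded on these episodes. Each recovery, except possibly the first, follows such an episode. By \eqref{eq:iss}, $z$ and $u$ are bounded for all time. Consequently $z$ is Lipschitz, and the paths $\zeta_j$ are uniformly bounded and uniformly Lipschitz.

By \eqref{eq:track}, $\zeta_j$ solves the model $\hat\pi_j$ under the actual input on $[t_j,t_j+2N+1+h_j]$. On this interval,
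\begin{align*}
\ddot x-\ddot q_j={}&\big(\F_{\pi_\infty}[z]-\F_{\pi_\infty}[\zeta_j]\big)+\big(\F_{\pi_\infty}[\zeta_j]-\F_{\hat\pi_j}[\zeta_j]\big)\\
&+\big(u(t-h_\infty)-u(t-h_j)\big)+d_\infty .
\end{align*}
The second bracket tends to zero uniformly as $j\to\infty$. The integral of the third over any interval has norm at most $2|h_j-h_\infty|\sup\nm u$. Gronwall's inequality gives
\begin{equation}
\nm{z-\zeta_j}\le G_ND+o(1)\quad\text{on }[t_j,t_j+2N+1+h_j].\label{eq:pred}
\end{equation}

From time $t_j+h_j+1$ on, $\zeta_j=z_d$. During the last $N$ time units of the episode, \eqref{eq:pred} and \eqref{eq:track} therefore give
\[
\nm z\le X+G_ND+o(1),\qquad\nm u\le X+2N+2NX.
\]
For large $j$, the episode thus ends with $\mathcal S_N\le B_N$. Eventually no further recovery occurs, and $t_{j+1}=t_j+2N+1$.

By \eqref{eq:pred}, $\nm{z-z_d}\le G_ND+o(1)$ at time $t_{j+1}+h_j$. The same bound holds at $t_{j+1}+h_{j+1}$, because $z-z_d$ is Lipschitz and $h_{j+1}-h_j\to0$. Applying \eqref{eq:pred} to episode $j+1$, the cubic correction in $\zeta_{j+1}$ starts from a state of norm at most $2G_ND+o(1)$. Its state never exceeds an absolute multiple of that value. Hence
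\[
\nm{z-z_d}\le c_0G_ND+o(1)\quad\text{on }[t_{j+1}+h_{j+1},\,t_{j+2}+h_{j+1}].
\]
These intervals cover a half-line up to gaps of length $o(1)$. Since $z-z_d$ is Lipschitz and $G_N\le G_{N_0}$, the theorem follows.
\end{IEEEproof}

\begin{rem}
The theorems describe what feedback can achieve and do not give a practical tuning rule. The trains, the margin $\mu$, and the gain $C$ come from compactness, and the probing inputs can be very large. The results also do not contain the theorem of \cite{KFOD}, which allows locally bounded derivatives and general twice differentiable time dependence for small input delays. The plants in Theorem \ref{thm:no} satisfy the smoothness assumptions of \cite{KFOD}. Under those assumptions alone, some restriction on the input delay is therefore unavoidable.
\end{rem}

\section{Conclusion}

For globally Lipschitz second-order systems with identity input gain and full state measurement, neither a model nor knowledge of the delays is needed to compensate an input delay of any given length. This holds when the delay rates have a known bound below one and the time dependence obeys known quasi-analytic bounds, and it fails in every other Denjoy--Carleman class. For time-invariant plants with constant delays, exact measurements, and no disturbance, a single controller achieves global asymptotic tracking of a smooth bounded reference known in advance. The least input amplitude that such designs require, and the case of an unknown inertia matrix, remain open.

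\begin{thebibliography}{99}
\bibitem{Krstic} M. Krstic, ``Input delay compensation for forward complete and strict-feedforward nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 55, pp. 287--303, 2010.
\bibitem{BLK} N. Bekiaris-Liberis and M. Krstic, \emph{Nonlinear Control Under Nonconstant Delays}. SIAM, 2013.
\bibitem{BPK} D. Bresch-Pietri and M. Krstic, ``Delay-adaptive control for nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 59, no. 5, 2014.
\bibitem{Bhan} L. Bhan, M. Krstic, and Y. Shi, ``Stabilization of nonlinear systems with unknown delays via delay-adaptive neural operator approximate predictors,'' arXiv:2509.26443, 2025.
\bibitem{Zhou} B. Zhou and K. Zhang, ``Stabilization of linear systems with multiple unknown time-varying input delays by linear time-varying feedback,'' arXiv:2504.21493, 2025.
\bibitem{Zhang} K.-K. Zhang, E. Fridman, and P. Wang, ``Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays,'' arXiv:2607.24595, 2026.
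\bibitem{KFOD} R. Kamalapurkar, N. Fischer, S. Obuz, and W. E. Dixon, ``Time-varying input and state delay compensation for uncertain nonlinear systems,'' arXiv:1501.03810, 2015.
\bibitem{Obuz} S. Obuz, J. R. Klotz, R. Kamalapurkar, and W. E. Dixon, ``Unknown time-varying input delay compensation for uncertain nonlinear systems,'' \emph{Automatica}, vol. 76, pp. 222--229, 2017.
\bibitem{XieGuo} L.-L. Xie and L. Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol. 45, pp. 2203--2217, 2000.
\bibitem{Liu} Z. Liu, ``A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems,'' arXiv:2608.08028, 2026.
\bibitem{XueGuo} F. Xue and L. Guo, ``On limitations of the sampled-data feedback for nonparametric dynamical systems,'' \emph{J. Syst. Sci. Complex.}, vol. 15, 2002.
\bibitem{Coron} J.-M. Coron, \emph{Control and Nonlinearity}. AMS, 2007.
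\bibitem{Orlov} Y. Orlov, L. Belkoura, J.-P. Richard, and M. Dambrine, ``On identifiability of linear time-delay systems,'' \emph{IEEE Trans. Autom. Control}, vol. 47, pp. 1319--1324, 2002.
\bibitem{Insperger} T. Insperger, ``Act-and-wait concept for continuous-time control systems with feedback delay,'' \emph{IEEE Trans. Control Syst. Technol.}, vol. 14, pp. 974--977, 2006.
\bibitem{Ho} D. Ho, H. M. Le, J. C. Doyle, and Y. Yue, ``Online robust control of nonlinear systems with large uncertainty,'' in \emph{Proc. AISTATS}, 2021.
\bibitem{Martensson} B. M{\aa}rtensson, ``The order of any stabilizing regulator is sufficient a priori information for adaptive stabilization,'' \emph{Syst. Control Lett.}, vol. 6, pp. 87--91, 1985.
\bibitem{Rudin} W. Rudin, \emph{Real and Complex Analysis}, 3rd ed. McGraw-Hill, 1987.
\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}. Springer, 1995.
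\bibitem{Hormander} L. H\"ormander, \emph{The Analysis of Linear Partial Differential Operators I}, 2nd ed. Springer, 1990.
\end{thebibliography}

\end{document}
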